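\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Complete monotonicity of the upper quantiles of the Student's $t$
distribution in the degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantiles of the Student's $t$ distribution are defined implicitly, by an
equation for the incomplete beta function, and their dependence on the number $n$
of degrees of freedom is usually described by asymptotic expansions. In this paper
we obtain exact representations, valid for all real $n>0$ and all probabilities
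$\frac12<p<1$. They show that the quantile $t_n(p)$, and even the logarithm of its
ratio to the normal quantile, is a completely monotonic function of $n$, and that
$n\ln(1+t_n(p)^2/n)$ is a Stieltjes function of $n^2$. The proof solves the
inversion problem in the half-plane $\Re n>0$. As an application, the quantiles for
finitely many values of $n$ give two-sided bounds for all other values, with a bound
for the relative error in $\ln(1+t_n(p)^2/n)$ that does not depend on $p$. For the
$F_{m,n}$ distribution with $m<1$ or $m>2$ we show that complete monotonicity in $n$
fails at small probabilities.
\end{abstract}

\section{Introduction}\label{sec:int}

Finding a critical value of the Student's $t$ distribution means inverting an
incomplete beta function. The inverse is elementary for $n=1,2,4$ degrees of freedom
\cite{Shaw}. For other $n$ it is computed by iteration or from expansions, such as
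the Cornish--Fisher expansion \cite[26.7.5]{AS} or those of Hill \cite{Hill}. Gil,
Segura and Temme \cite{GST} give an inversion method for large $n$ in terms of the
variable $\xi=\sqrt{\ln(1+t^2/n)}$ and of a ratio of gamma functions $\beta(n)$, and
they test its accuracy numerically.

In this paper we ask what kind of function of $n$ is being expanded in these methods.
It turns out that $\xi$ and $\beta(n)$ are the right quantities for an exact answer.
For each $p\in(\frac12,1)$ we represent $\xi^2$ and $\ln(t/\beta(n))$ by integrals
against positive measures of known mass (Theorem~\ref{thm:rep}). It follows that the
critical value is a logarithmically completely monotonic function of $n$ on
$(0,\infty)$ (Theorem~\ref{thm:cm}). In particular, in every column of an exact
$t$-table the successive differences alternate in sign, to all orders. The
representations also give an inversion method with guaranteed error bounds
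(Theorem~\ref{thm:alg}). Within the family of $F$ distributions the Student case is a
borderline one (Theorem~\ref{thm:F}).

Several facts are known about the first two derivatives with respect to $n$. The
critical value decreases \cite{Ghosh}; a stronger property of the tails is proved in
\cite{Pinelis}. Kagan and Malinovsky \cite{KM} showed that the expected length of the
Student confidence interval decreases with the sample size. The closest earlier work
is that of Askitis \cite{Askitis} on general beta distributions, which follows the
study of the median of the gamma distribution by Berg and Pedersen \cite{BP}. In the
Student case it shows that $\xi^2$ and $n\xi^2$ are decreasing and convex in $n$. We
know of no earlier result for the derivatives of all orders. For bounds see Wallace
\cite{Wallace} and Segura \cite{Segura}, and for representations of quantiles of a
different kind see \cite{Schadner}. Pick functions, which are closely related to the
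functions in e) below, are used in \cite{Castillo} for the dependence of
ultraspherical zeros on their parameter.

We shall use the following notation and standard facts.

\begin{description}
\item[a) The quantiles.] For real $n>0$ and $\frac12<p<1$, the numbers $t_n=t_n(p)$
and $z$ are defined by
\begin{equation}\label{eq:def}
\frac{1}{\sqrt n\,B(\frac12n,\frac12)}\int_{-\infty}^{t_n}
\Bigl(1+\frac{t^2}{n}\Bigr)^{-\frac12n-\frac12}dt=p
=\tfrac12\erfc\bigl(-z/\sqrt2\bigr).
\end{equation}
The case $p<\frac12$ follows from $t_n(1-p)=-t_n(p)$. We write
\[
\xi_n=\sqrt{\ln(1+t_n^2/n)},\qquad P=2p-1,\qquad L=-\ln(1-P),\qquad
\gamma=\tfrac12z^2,
\]
so that $\erf\sqrt\gamma=P$.

\item[b) The inversion problem for the incomplete beta function.] Put $a=\frac12n$,
$B(a)=B(a,\frac12)$, $y=y(a,P)=\xi_n^2$ and $x=x(a,P)=e^{-y}$, with $y(a,0)=0$. Then
\begin{equation}\label{eq:beta}
1-P=I_x(a,\tfrac12)=\frac1{B(a)}\int_y^\infty\frac{e^{-au}}{\sqrt{1-e^{-u}}}\,du .
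\end{equation}

\item[c) The normalising factor.] By the Gauss integral for the digamma function,
\begin{equation}\label{eq:betan}
\beta(n)=\sqrt{\frac{n}{2\pi}}\,B\bigl(\tfrac12n\bigr)
=\exp\int_0^\infty e^{-nu}\,\frac{\tanh(u/2)}{2u}\,du .
\end{equation}

\item[d) Large values of $n$.] For fixed $p$ we have, by \cite[26.7.5]{AS} and
\eqref{eq:betan},
\begin{equation}\label{eq:large}
\frac{t_n}{z}=1+\frac{z^2+1}{4n}+O(n^{-2}),\quad
\ln\frac{t_n}{z\beta(n)}=\frac{z^2}{4n}+O(n^{-2}),\quad
n\xi_n^2=z^2+\frac{z^2}{2n}+O(n^{-2}).
\end{equation}

\item[e) Classes of functions.] A function $f$ on $(0,\infty)$ is \emph{completely
monotonic} if $(-1)^kf^{(k)}\ge0$ for all $k\ge0$. These functions are the Laplace
transforms of positive measures, and the class is closed under sums, products and
pointwise limits \cite[Chapter~1]{SSV}. If $f$ is holomorphic for $\Re n>0$, real on
the positive axis, and $\Re f\ge0$, then \cite{Cauer}
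\begin{equation}\label{eq:cauer}
f(n)=cn+\int_{[0,\infty)}\frac{n}{n^2+s^2}\,d\rho(s),
\end{equation}
where $c\ge0$ and $\rho$ is a positive measure.
\end{description}

\section{Integral representations of the Student's $t$ quantile}\label{sec:rep}

Our main result is the following; it is proved in \S\ref{sec:complex}.

\begin{theorem}\label{thm:rep}
Let $\frac12<p<1$. There are positive measures $\mu$ and $\nu$ on $(0,\infty)$,
depending on $p$ and of total mass $2L-z^2$ and $L-\frac14z^2$ respectively, such
that for all $n>0$
\begin{align}
n\ln\Bigl(1+\frac{t_n^2}{n}\Bigr)&=z^2+\int_0^\infty\frac{s^2}{n^2+s^2}\,d\mu(s),
\label{eq:rep1}\\
n\ln\frac{t_n}{z\,\beta(n)}&=\frac{z^2}{4}+\int_0^\infty\frac{s^2}{n^2+s^2}\,d\nu(s).
\label{eq:rep2}
\end{align}
\end{theorem}

Thus both left-hand sides are Stieltjes functions of $n^2$. This determines the signs
of all derivatives of the quantile.

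\begin{theorem}\label{thm:cm}
Let $\frac12<p<1$. The functions
\[
\ln\frac{t_n}{z},\qquad \ln\frac{t_n}{z\,\beta(n)},\qquad
\ln\Bigl(1+\frac{t_n^2}{n}\Bigr),\qquad t_n^{\,c}\quad(c>0)
\]
are completely monotonic in $n$ on $(0,\infty)$. Moreover, for $n>0$ and $k\ge0$,
\begin{equation}\label{eq:der}
\frac{z^2}{4}\le\frac{(-1)^kn^{k+1}}{k!}\,\frac{d^k}{dn^k}
\ln\frac{t_n}{z\,\beta(n)}\le 2L-\frac{z^2}{4}.
\end{equation}
\end{theorem}

\begin{proof}
The Laplace transform of $1-\cos su$ is $s^2/(n(n^2+s^2))$. Hence \eqref{eq:rep2}
gives
\[
\ln\frac{t_n}{z\,\beta(n)}=\int_0^\infty e^{-nu}K(u)\,du,\qquad
K(u)=\frac{z^2}{4}+\int_0^\infty(1-\cos su)\,d\nu(s).
\]
Since $\frac14z^2\le K\le2L-\frac14z^2$, we obtain \eqref{eq:der}. The same argument
applies to \eqref{eq:rep1}. By \eqref{eq:betan}, $\ln\beta(n)$ is completely
monotonic, and therefore so is $\ln(t_n/z)$. The exponential series now gives the
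statement for $t_n^{\,c}$.
\end{proof}

\begin{remark}
Formula \eqref{eq:rep1} gives the remainder in Wallace's inequality $z^2\le n\xi_n^2$
\cite{Wallace}. Formula \eqref{eq:rep2} gives
\[
z\,\beta(n)\,e^{z^2/(4n)}\le t_n\le z\,\beta(n)\,e^{L/n},\qquad n>0,
\]
and it shows that the constants $\frac14z^2$ and $L$ are best possible for every $p$.
\end{remark}

\begin{remark}
For a normal sample of size $n+1$ and unit variance, the expected length of the
Student confidence interval of level $P$ is $2t_n/(\beta(n)\sqrt{n+1})$. So
$t_n/(z\beta(n))$ is the factor by which the interval becomes longer, on average,
when the variance has to be estimated. By Theorem~\ref{thm:cm}, this factor and the
expected length are completely monotonic in $n$. The result of \cite{KM} for this
interval is the case of the first difference.
\end{remark}

\section{Inversion for complex values of $n$}\label{sec:complex}

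We shall show that $2L/n-\xi_n^2$ and $L/n-\ln(t_n/(z\beta(n)))$ have holomorphic
continuations to $\Re n>0$ with non-negative real part. For $\Re n>\frac12$ we use a
differential equation, and for $0<\Re n<1$ a deformation of a triangle. The values on
the imaginary axis are then expressed in terms of those on the line $\Re n=1$, where
they can be compared with the error function. Square roots, powers and arguments have
their principal values unless stated otherwise.

\subsection{Inversion for $\Re n>\frac12$}\label{sec:right}

For $\Re a>0$ and $|x|<1$ let
\begin{equation}\label{eq:R}
R(a,x)=\int_0^\infty e^{-au}\,\frac{\sqrt{1-x}}{\sqrt{1-xe^{-u}}}\,du .
\end{equation}
For real $a$ and $0<P<1$, equation \eqref{eq:beta} and its derivative read
\begin{equation}\label{eq:ode}
1-P=\frac{e^{-ay}R(a,e^{-y})}{B(a)\sqrt{1-e^{-y}}},\qquad
\frac{\partial y}{\partial P}=B(a)e^{ay}\sqrt{1-e^{-y}}=\frac{R(a,e^{-y})}{1-P}.
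\end{equation}

\begin{lemma}\label{lem:right}
The function $y(a,P)$ has a continuous extension to $\Re a>\frac14$, $0\le P<1$,
which is holomorphic in $a$. We have $|y|\le4\sqrt2\,L$, and $\Re y$ is
non-decreasing in $P$. For $P>0$ the extension satisfies \eqref{eq:ode} and
\begin{equation}\label{eq:sector}
\Re y>0,\qquad |\arg y|\le\bigl|\arg\bigl(a-\tfrac14\bigr)\bigr| .
\end{equation}
\end{lemma}

\begin{proof}
Since $|1-x|\le|1-xe^{-u}|+1-e^{-u}\le2|1-xe^{-u}|$, we have
$|R|\le\sqrt2/\Re a\le4\sqrt2$. We claim that $\Re R>0$, and we use the argument of
Jack's lemma \cite{Jack}. Differentiating the integral in \eqref{eq:beta} with
respect to $y$, we find
\[
\Bigl(a+\frac{x}{2(1-x)}\Bigr)R=1-x\frac{\partial R}{\partial x}.
\]
The factor in brackets has real part greater than $\Re a-\frac14>0$. Also
$R(a,0)=1/a$. If $\Re R$ had a zero in the disc, then at a zero of least modulus
$x\,\partial R/\partial x$ would be real and non-positive. The right-hand side would
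be positive and $R$ purely imaginary, so the factor in brackets would be purely
imaginary. This proves the claim.

For $\varepsilon>0$ let $y_\varepsilon$ solve $dy/dL=R(a,e^{-y})$ with
$y=\varepsilon$ at $L=0$. Its real part increases and its derivative is bounded by
$4\sqrt2$. Hence it exists for all $L\ge0$, and it is holomorphic in $a$. For real
$a$ it tends to $y(a,P)$ as $\varepsilon\to0$, by \eqref{eq:ode}. By Vitali's theorem
it converges in the whole half-plane $\Re a>\frac14$. The limit is holomorphic in
$a$, vanishes at $L=0$, is Lipschitz in $L$ with constant $4\sqrt2$, and has
non-decreasing real part.

Let $P>0$. Then $\Re y>0$ for real $a$, and hence for all $a$ by the minimum
principle. The first formula in \eqref{eq:ode} extends by the identity theorem, and
the second follows by implicit differentiation. Finally, $a-\frac14\mapsto y$ maps the
right half-plane into itself and the positive axis into itself. By the Schwarz--Pick
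lemma it does not increase the hyperbolic distance to the positive axis. This
distance is an increasing function of the modulus of the argument, and
\eqref{eq:sector} follows.
\end{proof}

\subsection{Inversion for $0<\Re n<1$}\label{sec:strip}

Here we borrow the method of quasiconformal deformation. We use the theorem of
Ahlfors and Bers \cite{AB} in the following form. Let $h$ be measurable on
$\mathbb C$ with $|h|\le1$. For each complex $k$ with $|k|<1$ there is a unique
quasiconformal homeomorphism $\chi$ of the Riemann sphere which fixes $0,1,\infty$
and satisfies $\bar\partial\chi=kh\,\partial\chi$. The value $\chi(x)$ is continuous
in $(k,x)$ and holomorphic in $k$. Any locally Lipschitz solution of the same
equation in a domain is a holomorphic function of $\chi$.

We also use the Phragm\'en--Lindel\"of principle: if $G$ is holomorphic and
$O(1+|a|)$ in $\Re a>0$, and $\limsup|G(a)|\le1$ as $a\to i\omega$ for each real
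$\omega\ne0$, then $|G|\le1$.

\begin{lemma}\label{lem:half}
The function $y(a,P)$ has a continuous extension to $\Re a>0$, $0\le P<1$, which is
holomorphic in $a$. For $P>0$ it satisfies
\begin{equation}\label{eq:half}
e^{y}\ne1,\qquad \Re y\le\Re(L/a).
\end{equation}
\end{lemma}

\begin{proof}
Put $T=\tan\pi a$. First let $0<a<\frac12$. By the Schwarz--Christoffel formula,
$Q_a(x)=I_x(a,\frac12)$ maps the upper and lower half-planes conformally onto the
triangles with vertices $0,1,1+iT$ and $0,1,1-iT$. Along the upper edge of
$[1,\infty)$, the substitution $x\mapsto1/x$ in the beta integral gives
$Q_a(x)=1+iT\bigl(1-I_{1/x}(\frac12-a,\frac12)\bigr)$. Here we have used the
reflection formula
\begin{equation}\label{eq:refl}
B\bigl(\tfrac12-a\bigr)=B(a)\tan\pi a .
\end{equation}
Thus, for $0\le P<1$ and $0\le s<1$,
\begin{equation}\label{eq:sides}
Q_a\bigl(x(a,P)\bigr)=1-P,\qquad Q_a\bigl(1/x(\tfrac12-a,s)\bigr)=1+isT .
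\end{equation}

Now let $a$ be complex with $0<\Re a<\frac12$, so that $\Re T>0$. Write $Q=Q_{1/4}$
and
\[
\ell_a(\zeta)=\Re\zeta+iT\,\Im\zeta=\tfrac12(1+T)\zeta+\tfrac12(1-T)\bar\zeta .
\]
Let $\chi_a$ be the homeomorphism given by the Ahlfors--Bers theorem for
$h=\overline{Q'}/Q'$ and $k=(1-T)/(1+T)$. Off the real line, $\ell_a\circ Q$ satisfies
the same equation as $\chi_a$. For real $a$, the maps $Q_a^{-1}\circ\ell_a\circ Q$ of
the two closed half-planes agree on the real line and fix $0,1,\infty$. Together they
form a quasiconformal homeomorphism, which must be $\chi_a$. So for real $a$ we get
from \eqref{eq:sides}
\begin{equation}\label{eq:motion}
x(a,P)=\chi_a\bigl(x(\tfrac14,P)\bigr),\qquad
1/x(\tfrac12-a,s)=\chi_a\bigl(1/x(\tfrac14,s)\bigr).
\end{equation}

The first formula extends $x(a,P)$ to the strip $0<\Re a<\frac12$. Since $\chi_a$ is
injective, the extension omits the values $0$ and $\infty$, and also the value $1$ if
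$P>0$. We put $y=-\ln x$, taking the continuous branch with $y(a,0)=0$. On the common
strip this agrees with the function of Lemma~\ref{lem:right}, by the identity
theorem. It remains to prove the inequality in \eqref{eq:half}.

Let $0<\Re a\le\frac14$. The second formula in \eqref{eq:motion} holds in the whole
strip, again by the identity theorem, and $|x(\frac12-a,s)|\le1$ by
Lemma~\ref{lem:right} and continuity. Hence the domain
$D_a=\chi_a(\mathbb C\setminus[1,\infty))$ contains the open unit disc.

We have $|T|\le1$. The values of $\ell_a\circ Q$ are of the form $c(1+isT)$ with
$0\le c\le1$ and $-1\le s\le1$, and $\Re(1+isT)>0$. On the two edges of the negative
axis these values are $c(1\pm iT)$, and $\ln(1+iT)-\ln(1-iT)=2\pi ia$. Therefore
\[
W=(\ell_a\circ Q)^{1/a}
\]
is single-valued and continuous on $\mathbb C\setminus[1,\infty)$, with $W(0)=0$, and
\[
|W|\le C(a)=\max_{-1\le s\le1}\bigl|(1+isT)^{1/a}\bigr| .
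\]
Away from $0$, $W$ is a locally Lipschitz solution of the equation of $\chi_a$. So
$W\circ\chi_a^{-1}$ is holomorphic in $D_a$, the singularity at $0$ being removable.
It follows that $|W\circ\chi_a^{-1}(x)|\le C(a)|x|$ in $D_a$: for $|x|<1$ this is the
Schwarz lemma, and for $|x|\ge1$ it is obvious. At $x=x(a,P)$ the value of
$W\circ\chi_a^{-1}$ is $(1-P)^{1/a}=e^{-L/a}$, and hence
\[
\bigl|e^{y-L/a}\bigr|\le C(a),\qquad 0<\Re a\le\tfrac14 .
\]

The function $C(a)$ is bounded, because $\ln C(a)\le(\ln2+\frac12\pi)/|a|$, while
$\ln(1+isT)=O(a)$ as $a\to0$. If $a\to i\omega$ with $\omega\ne0$, then $1+isT$ tends
uniformly to the positive number $1-s\tanh\pi\omega$, and so $C(a)\to1$. For
$\Re a>\frac14$ the function $e^{y-L/a}$ is bounded by Lemma~\ref{lem:right}. The
Phragm\'en--Lindel\"of principle now gives $|e^{y-L/a}|\le1$.
\end{proof}

\subsection{An inequality on the line $\Re n=1$}\label{sec:line}

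For $\omega>0$ we write
\[
\alpha=\tfrac12-i\omega,\qquad \tau=\tanh\pi\omega,\qquad \Lambda=\omega\tau .
\]
From $|\Gamma(\frac12-i\omega)|^2=\pi/\cosh\pi\omega$,
$|\Gamma(1-i\omega)|^2=\pi\omega/\sinh\pi\omega$ and \eqref{eq:refl} we have
\begin{equation}\label{eq:mod}
|B(\alpha)|^2=\pi\tau/\omega,\qquad B(\alpha)=i\tau B(i\omega),\qquad
|B(i\omega)|^2=\pi/\Lambda .
\end{equation}
We need P\'olya's inequality $(\erf u)^2\le1-e^{-4u^2/\pi}$, $u\ge0$ \cite{Polya}. It
implies
\begin{equation}\label{eq:polya}
\erfc u\ge\tfrac12e^{-4u^2/\pi},\qquad \erf\sqrt{2\Lambda}\le\tau .
\end{equation}
For the second inequality note that $8\Lambda/\pi\le\pi\Lambda\le2\ln\cosh\pi\omega$,
since $\tanh$ is concave on $[0,\infty)$.

\begin{lemma}\label{lem:line}
For $\omega>0$ and $0\le s<1$,
\[
\erf\sqrt{\Lambda\,|1-x(\alpha,s)|}\le\tau s .
\]
\end{lemma}

\begin{proof}
We consider the following functions of $s$:
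\[
y=y(\alpha,s)=\sigma+i\phi,\quad Z=e^{-y},\quad \varrho=|Z|=e^{-\sigma},\quad
S=\sqrt{1-Z},\quad r=|1-Z| .
\]
By Lemma~\ref{lem:right}, $\sigma$ is non-decreasing, and for $0<s<1$ we have
$\sigma>0$ and
\begin{equation}\label{eq:curve}
|\phi|\le4\omega\sigma,\qquad S'=\tfrac12B(\alpha)e^{(\alpha-1)y},\qquad
\bigl(e^{-\alpha y}\bigr)'=-\alpha B(\alpha)S .
\end{equation}

\emph{Step 1: the position of the curve $Z(s)$.} We show that
$\sigma,\phi\to+\infty$ as $s\to1$, and that
\begin{equation}\label{eq:inner}
0<\phi<\arccos\varrho\quad\Longrightarrow\quad\omega\phi^3<2\sigma .
\end{equation}
For $s\ge\frac12$ the point $Z$ stays in a compact subset of the unit disc, where
$R(\alpha,\cdot)$ has no zeros. So $e^{-\alpha y}\to0$ as $s\to1$, by the first formula
in \eqref{eq:ode}, and \eqref{eq:curve} gives
\[
e^{-\alpha y}=\alpha B(\alpha)J,\qquad J(s)=\int_s^1S(u)\,du .
\]
We have $|\arg S|\le\frac12\arcsin\varrho\le\frac14\pi$. Since $\varrho$ does not
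increase, also $|\arg J|\le\frac12\arcsin\varrho$. Since $S\sim\frac12B(\alpha)s$ as
$s\to0$, we have $|\arg B(\alpha)|\le\frac14\pi$. Taking arguments, we get
\begin{equation}\label{eq:arg}
\omega\sigma-\tfrac12\phi=\arg\alpha+\arg B(\alpha)+\arg J .
\end{equation}
No multiple of $2\pi$ appears, because both sides are continuous, the left-hand side
vanishes at $s=0$, and the right-hand side has modulus less than $\pi$. Thus
$\omega\sigma-\frac12\phi$ is bounded, while
$\Re(\alpha y)=\frac12\sigma+\omega\phi\to+\infty$. Hence $\sigma,\phi\to+\infty$.

Suppose that $0<\phi<\arccos\varrho$ at some point. Then $\phi=\arccos\varrho$ at a
later point. There $\arg J\le\frac14\pi-\frac12\phi$, and \eqref{eq:arg} gives
\[
\omega\sigma\le\arg\alpha+\tfrac12\pi=\arctan\frac1{2\omega}<\frac1{2\omega}.
\]
The same bound for $\sigma$ holds at the original point, where therefore
$\phi^2\le-2\ln\cos\phi<2\sigma<\omega^{-2}$. So $\omega\phi<1$ and $\phi^2<2\sigma$,
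which proves \eqref{eq:inner}.

\emph{Step 2: the position of a negative minimum.} Let
$\Delta(s)=\tau s-\erf\sqrt{\Lambda r}$. This function is continuous on $[0,1]$ if we
put $r(1)=1$. We have $\Delta(0)=0$, and $\Delta(1)>0$ by \eqref{eq:polya}. Suppose that
$\Delta$ has a negative minimum. From now on all functions are evaluated at a point
$s\in(0,1)$ where this minimum is attained. The equation $\Delta'=0$ reads
\begin{equation}\label{eq:crit}
r'=\tau\sqrt{\pi r/\Lambda}\;e^{\Lambda r}.
\end{equation}
By \eqref{eq:mod} and \eqref{eq:curve},
$r'\le2|SS'|=\tau\sqrt{\pi r/\Lambda}\,e^{\omega\phi-\sigma/2}$. Hence
\begin{equation}\label{eq:N}
\Lambda r\le\omega\phi-\tfrac12\sigma .
\end{equation}
In particular $\phi>0$. Also $\phi\le\pi$. Otherwise there would be $s_1<s$ with
$\phi(s_1)=\pi$, so that $r(s_1)=1+\varrho(s_1)\ge r(s)$ and $\Delta(s_1)<\Delta(s)$.

Next, $r\ge\sin\phi$ and
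$1-\tau\le2e^{-2\pi\omega}\le2(e\pi\omega)^{-2}\le1/(36\omega^2)$. With
$\phi\le4\omega\sigma$ this gives
\[
\Lambda r\ge\omega\sin\phi-(1-\tau)\omega\phi
\ge\omega\phi-\tfrac16\omega\phi^3-\tfrac19\sigma .
\]
Comparing with \eqref{eq:N}, we find $\omega\phi^3\ge\frac73\sigma$. By
\eqref{eq:inner} this implies $\phi\ge\arccos\varrho$, and by $\phi\le4\omega\sigma$ it
implies $(\omega\phi)^2\ge\frac7{12}$. Writing $g=\omega\phi$, we have shown that
\begin{equation}\label{eq:where}
\cos\phi\le\varrho,\qquad \tfrac34\le g\le\pi\omega,\qquad
\sigma\ge\frac{g}{4\omega^2}.
\end{equation}

\emph{Step 3: a bound for $1-s$.} By \eqref{eq:ode},
$(1-s)r'/r=\Re\bigl(ZR(\alpha,Z)/(1-Z)\bigr)$. The integrand of \eqref{eq:R} with
$a=\alpha$ decays exponentially in the closed first quadrant, so we may turn the path
to the positive imaginary axis. This gives
\begin{equation}\label{eq:turn}
(1-s)\frac{r'}{r}=\int_0^\infty e^{-\omega u}\Phi(u)\,du,\qquad
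\Phi(u)=\Re\frac{iZe^{-iu/2}}{\sqrt{1-Z}\,\sqrt{1-Ze^{-iu}}}.
\end{equation}
Write $1-Ze^{-iu}=r_ue^{i\theta_u}$ with $|\theta_u|<\frac12\pi$, so that $r_0=r$, and
put
\[
\kappa=\kappa(u)=\phi+\tfrac12u+\tfrac12(\theta_0+\theta_u),\qquad
\delta=\tfrac12(\theta_0-\theta_u).
\]
Then $\Phi(u)=\varrho\sin\kappa/\sqrt{r\,r_u}$ and $\cos\delta>0$. The function $\kappa$
increases, because $2\kappa'(u)=\Re\,(1-Ze^{-iu})^{-1}>0$. The number
$\kappa(0)\in(-\frac12\pi,\frac32\pi)$ is an argument of $1/Z-1$, whose real part is
non-positive by \eqref{eq:where}. Hence $\kappa(0)\ge\frac12\pi$. At $u_0=2\pi-2\phi$ we
have $Ze^{-iu_0}=\bar Z$, so $\kappa(u_0)=\pi$. Finally
$\kappa(2\pi)=\kappa(0)+\pi\le2\pi$. Thus $\Phi\ge0$ on $[0,u_0]$ and $\Phi\le0$ on
$[u_0,2\pi]$.

Let $0\le u\le u_0$. The number $\kappa+\delta=\kappa(0)+\frac12u$ lies between
$\frac12\pi+\frac12u$ and $\frac32\pi$. Therefore
\[
u\sin\kappa\cos\delta\le\tfrac12u\bigl(1+\sin(\kappa+\delta)\bigr)
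\le u\cos^2\tfrac14u\le2\sin\tfrac12u,
\]
where the last step is $\frac14u\le\tan\frac14u$. On the other hand, we multiply
$r_ue^{i\theta_u}-re^{i\theta_0}=Z(1-e^{-iu})$ by $e^{-i(\theta_0+\theta_u)/2}$ and take
real parts, which gives
\[
(r_u-r)\cos\delta=2\varrho\,\sin\tfrac12u\,\sin\kappa .
\]
Consequently $r_u\ge r+\varrho u\sin^2\kappa\ge\varrho(r+u)\sin^2\kappa$, that is,
$\Phi(u)\le\sqrt{\varrho/(r(r+u))}$.

Since $\Phi(u+2\pi)=-\Phi(u)$, the integral in \eqref{eq:turn} is
$(1+e^{-2\pi\omega})^{-1}$ times the integral over $[0,2\pi]$. It is therefore at most
the integral over $[0,u_0]$. As $\Lambda\le\omega$, we obtain
\[
(1-s)\frac{r'}{r}\le\sqrt\varrho\int_0^\infty\frac{e^{-\Lambda u}\,du}{\sqrt{r(r+u)}}
=\sqrt{\frac{\pi\varrho}{\Lambda r}}\;e^{\Lambda r}\erfc\sqrt{\Lambda r}.
\]
By \eqref{eq:crit} this means $\tau(1-s)\le\sqrt\varrho\,\erfc\sqrt{\Lambda r}$, and so
\begin{equation}\label{eq:Delta}
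\Delta=\erfc\sqrt{\Lambda r}-\tau(1-s)-(1-\tau)
\ge\bigl(1-e^{-\sigma/2}\bigr)\erfc\sqrt{\Lambda r}-2e^{-2\pi\omega}.
\end{equation}

\emph{Step 4: the contradiction.} We have
$1-e^{-\sigma/2}\ge\frac12\sigma e^{-\sigma/4}$ and $\frac2\pi-\frac14>\frac38$. By
\eqref{eq:polya} and \eqref{eq:N}, the first term on the right of \eqref{eq:Delta} is
at least $\frac14\sigma\exp(\frac38\sigma-\frac4\pi g)$. With \eqref{eq:where} we get
\[
\Delta\ge2e^{-2\pi\omega}\bigl(e^{E(g)}-1\bigr),\qquad
E(g)=\ln\frac{g}{32\omega^2}+\frac{3g}{32\omega^2}-\frac{4g}{\pi}+2\pi\omega .
\]
The function $E$ is concave, so it suffices to bound it at $g=\pi\omega$ and
$g=\frac34$. We use $-\ln\omega\ge1+\ln c-c\omega$, with $c=\frac32$ and $c=\frac94$
respectively, and then the inequality of the arithmetic and geometric means:
\begin{align*}
E(\pi\omega)&\ge1+\ln\frac{3\pi}{64}+\Bigl(2\pi-\frac{11}2\Bigr)\omega
+\frac{3\pi}{32\omega}\\
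&\ge1+\ln\frac{3\pi}{64}+2\Bigl(\frac{3\pi}{32}\Bigl(2\pi-\frac{11}2\Bigr)\Bigr)^{1/2}
>0.04,\\
E\bigl(\tfrac34\bigr)&\ge2-\frac3\pi+\ln\frac{243}{2048}
+2\Bigl(\pi-\frac94\Bigr)\omega+\frac{9}{128\omega^2}\\
&\ge2-\frac3\pi+\ln\frac{243}{2048}
+3\Bigl(\frac9{128}\Bigl(\pi-\frac94\Bigr)^2\Bigr)^{1/3}>0.05 .
\end{align*}
Hence $\Delta>0$ at the minimum, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rep}}\label{sec:proof}

Fix $P\in(0,1)$ and consider
\[
G(a)=\frac{\pi\,(e^{y}-1)}{\gamma\,B(a)^2}\,e^{-L/a},\qquad \Re a>0 .
\]
For real $a=\frac12n$ this equals $(t_n/(z\beta(n)))^2e^{-2L/n}$. By
Lemma~\ref{lem:half}, $G$ is holomorphic, has no zeros, and satisfies
$|G|\le2\pi/(\gamma|B(a)|^2)$. By Stirling's formula this bound is $O(1+|a|)$. We claim
that
\begin{equation}\label{eq:limsup}
\limsup_{a\to i\omega}|G(a)|\le1,\qquad\omega\ne0 .
\end{equation}
By symmetry we may take $\omega>0$. In view of \eqref{eq:mod} we have to show that
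$\limsup\Lambda|e^y-1|\le\gamma$.

If $P\ge\tau$, then $\gamma\ge2\Lambda$ by \eqref{eq:polya}, and $\limsup|e^y|\le1$ by
\eqref{eq:half}. This settles the case $P\ge\tau$.

For the other case we let $P$ vary. By \eqref{eq:half} there is a continuous branch of
$v=\sqrt{e^y-1}$ for $\Re a>0$, $0<P<1$, which is positive for real $a$; it tends to
$0$ as $P\to0$. The pair $(v,y)$ solves the initial value problem
\begin{equation}\label{eq:system}
\frac{\partial v}{\partial P}=\tfrac12B(a)e^{(a+1/2)y},\qquad
\frac{\partial y}{\partial P}=B(a)\,v\,e^{(a-1/2)y},\qquad v=y=0\ \text{ at }P=0 .
\end{equation}
Indeed, the corresponding integral equations hold for real $a$ by \eqref{eq:ode}, and
hence for $\Re a>0$. The right-hand sides of \eqref{eq:system} are entire in $(v,y)$
and holomorphic in $a$ near $i\omega$. By \eqref{eq:ode}, \eqref{eq:mod} and
\eqref{eq:curve}, the solution for $a=i\omega$ is
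\[
v=-i\sqrt{1-x(\alpha,P/\tau)},\qquad y=-y(\alpha,P/\tau),\qquad 0\le P<\tau .
\]
Solutions depend continuously on the parameter $a$. So, for $P<\tau$, the quantity
$\Lambda|e^y-1|$ tends to $\Lambda|1-x(\alpha,P/\tau)|$ as $a\to i\omega$. By
Lemma~\ref{lem:line} this limit is at most $\gamma$, and \eqref{eq:limsup} is proved.

The Phragm\'en--Lindel\"of principle gives $|G|\le1$. Together with \eqref{eq:half},
this shows that
\[
f_1(n)=\frac{2L}{n}-\xi_n^2,\qquad
f_2(n)=-\tfrac12\ln G\bigl(\tfrac12n\bigr)=\frac Ln-\ln\frac{t_n}{z\,\beta(n)}
\]
extend holomorphically to $\Re n>0$ with non-negative real part. Both have a
representation \eqref{eq:cauer}. By \eqref{eq:large}, $nf_1\to2L-z^2$ and
$nf_2\to L-\frac14z^2$ as $n\to+\infty$. Hence $c=0$ in both cases, and these limits are
the total masses of the two measures, which we call $\mu$ and $\nu$.

For real $a$ we have $1-P\ge e^{-ay}/(aB(a))$ by \eqref{eq:beta}, so that
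$L-\ln(aB(a))\le ay\le L$. As $a\to0^+$ we have $aB(a)\to1$, and hence $ay\to L$. It
follows that $nf_1\to0$ and $nf_2\to0$, so neither measure has an atom at $0$. Writing
$n^2/(n^2+s^2)=1-s^2/(n^2+s^2)$, we obtain \eqref{eq:rep1} and \eqref{eq:rep2}. \qed

\section{Inversion with guaranteed error bounds}\label{sec:alg}

Theorem~\ref{thm:rep} can be used without knowing the measures. Suppose that, for a
given $p$, the quantiles are known for distinct positive degrees of freedom
$n_1,\dots,n_k$. By \eqref{eq:rep1}, the function
\begin{equation}\label{eq:V}
V(n)=n\bigl(n\xi_n^2-z^2\bigr)=\int_0^\infty\frac{ns^2}{n^2+s^2}\,d\mu(s)
\end{equation}
has positive real part for $\Re n>0$. We apply the interpolation scheme of Schur and
Nevanlinna, in the form given by Richards \cite{Richards}:
\begin{equation}\label{eq:rich}
V_1=V,\qquad c_j=V_j(n_j),\qquad
V_{j+1}(n)=\frac{nV_j(n)-n_jc_j}{nc_j-n_jV_j(n)},\qquad j=1,\dots,k .
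\end{equation}
The numbers $c_j$ are computed from $V(n_1),\dots,V(n_k)$ alone. For the required
value $n>0$ put
\begin{equation}\label{eq:moeb}
M=M_1\circ\dots\circ M_k,\qquad M_j(w)=c_j\,\frac{nw+n_j}{n_jw+n}.
\end{equation}
Let $V_-$ and $V_+$ be the smaller and the larger of $M(0)$ and $M(\infty)$, and let
\begin{equation}\label{eq:xipm}
\xi_\pm=\sqrt{z^2/n+V_\pm/n^2},\qquad t_\pm=\sqrt{n\bigl(e^{\xi_\pm^2}-1\bigr)} .
\end{equation}

\begin{theorem}\label{thm:alg}
For all $\frac12<p<1$ and $n>0$, the numbers $c_j$ are positive,
$\xi_-\le\xi_n\le\xi_+$, $t_-\le t_n\le t_+$, and
\begin{equation}\label{eq:err}
\frac{\xi_+-\xi_-}{\xi_++\xi_-}\le\prod_{j=1}^k\frac{|n-n_j|}{n+n_j}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $V_j$ has positive real part for $\Re n>0$. By the Schwarz lemma, the
function
\[
\epsilon(n)=\frac{n+n_j}{n-n_j}\cdot\frac{V_j(n)-c_j}{V_j(n)+c_j}
\]
is holomorphic and bounded by $1$, and it is real for real $n$. So
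$V_{j+1}=(1+\epsilon)/(1-\epsilon)$ has positive real part, unless
$\epsilon\equiv\pm1$. In that case $V_j(n)=c_j(n/n_j)^{\pm1}$, and $V$ would be an odd
rational function. This is impossible, since $V(n)\to\frac12z^2$ as $n\to+\infty$ by
\eqref{eq:large}. Hence all $c_j$ are positive, and $V(n)=M(V_{k+1}(n))$ lies between
$V_-$ and $V_+$.

For a M\"obius map $M(w)=(Aw+B)/(Cw+D)$ with positive coefficients, the contraction
coefficient (compare \cite{Birkhoff}) is
\[
\sup_{w>0}\Bigl|\frac{wM'(w)}{M(w)}\Bigr|
=\sup_{w>0}\frac{|AD-BC|\,w}{(Aw+B)(Cw+D)}
=\frac{\bigl|\sqrt{M(\infty)}-\sqrt{M(0)}\bigr|}{\sqrt{M(\infty)}+\sqrt{M(0)}} .
\]
It is submultiplicative by the chain rule, and for $M_j$ it equals $|n-n_j|/(n+n_j)$.
Since $\xi_+/\xi_-\le\sqrt{V_+/V_-}$, we obtain \eqref{eq:err}.
\end{proof}

\begin{remark}
The bound \eqref{eq:err} does not depend on $p$. For $n_j=j$ it tends to $0$ as
$k\to\infty$, for every $n>0$. To cover a range $1\le n\le N$ with $N\ge e$, we may take
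$n_j=N^{(j-1)/(k-1)}$. Then at least $d=\lfloor(k-1)/\ln N\rfloor$ nodes satisfy
$|\ln(n/n_j)|\le1$, and each of them contributes a factor at most $\tanh\frac12<\frac12$.
So the bound is at most $2^{-d}$. Thus $O(\ln N\,\ln(1/\varepsilon))$ exact quantiles
determine $\xi_n$ on the whole range with relative error $\varepsilon$, however close
$p$ is to $\frac12$ or to $1$.
\end{remark}

\begin{example}
We take $p=0.975$, so that $z^2\doteq3.84146$, and we bound $t_3$ by using only the
elementary cases $n_1=1$, $n_2=2$, $n_3=4$.
\begin{enumerate}
\item From \eqref{eq:V}: $V(1)\doteq1.24890$, $V(2)\doteq1.62869$, $V(4)\doteq1.81870$.
\item From \eqref{eq:rich}: $c_1\doteq1.2489$, $c_2\doteq2.3110$, $c_3\doteq0.5440$.
\item From \eqref{eq:moeb} with $n=3$: $V_-\doteq1.7293$, $V_+\doteq1.8136$.
\item From \eqref{eq:xipm}: $3.175<t_3<3.195$. The tabulated value is $t_3\doteq3.1824$.
\end{enumerate}
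\end{example}

\section{The $F$ distribution}\label{sec:F}

Let $f_{m,n}(P)$ be the $P$-quantile of the $F$ distribution with real degrees of
freedom $m,n>0$, so that $f_{1,n}(P)=t_n^2$. The next result shows that complete
monotonicity is lost as soon as $m$ falls below the Student value $m=1$.

\begin{theorem}\label{thm:F}
If $m=1$ or $m=2$, then $n\mapsto f_{m,n}(P)$ is completely monotonic on $(0,\infty)$
for every $P\in(0,1)$. If $0<m<1$ or $m>2$, then it is not completely monotonic when
$P$ is sufficiently small.
\end{theorem}

\begin{proof}
The case $m=1$ is part of Theorem~\ref{thm:cm}. Put $b=\frac12m$ and $a=\frac12n$. Then
$u=u(a,P)=bf_{m,n}(P)/a$ is determined by
\begin{equation}\label{eq:F}
\int_0^us^{b-1}(1+s)^{-a-b}\,ds=P\,B(a,b).
\end{equation}
For $m=2$ this gives $f_{2,n}=a(e^{L/a}-1)$, a power series in $1/a$ with positive
coefficients.

Let $m>2$. As $P\to0$ we have $f_{m,n}^{\,b}\sim Pb^{1-b}a^bB(a,b)$, and
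$a^bB(a,b)\to0$ as $a\to0$. So for small $P$ the quantile is not even decreasing in
$n$.

Let $m<1$, and suppose that complete monotonicity holds for a sequence of values
$P\to0$. For these values $c\mapsto u(cP,P)$ is completely monotonic. Since
$PB(cP,b)\to1/c$, equation \eqref{eq:F} shows that $u(cP,P)\to U(1/c)$, where $U(w)$ is
defined for $w>0$ by
\[
w=\int_0^{U}s^{b-1}(1+s)^{-b}\,ds=\int_x^1\frac{(1-s)^{b-1}}{s}\,ds,\qquad
x=\frac1{1+U}.
\]
Thus $U(1/c)$ is completely monotonic in $c$, and $U$ extends holomorphically to
$\Re w>0$. The last integral is a Schwarz--Christoffel map of $\Im x>0$ onto the
half-strip
\[
-\pi<\Im w<0,\qquad \Re w>|\Im w|\cot\pi b .
\]
It sends $x=\infty$ to the corner $w_0=\pi\cot\pi b-\pi i$, and $\Re w_0>0$ because
$b<\frac12$. In the half-strip we have $1+U(w)=1/x$, and $|1/x|$ is asymptotic to a
positive multiple of $|w-w_0|^{1/(1-b)}$ as $w\to w_0$. The exponent lies strictly
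between $1$ and $2$, so $U$ cannot be holomorphic at $w_0$. This is a contradiction.
\end{proof}

\section{Concluding remarks}

We have shown that, for every $p\in(\frac12,1)$, the Student quantile is a
logarithmically completely monotonic function of the degrees of freedom on the whole
positive axis. This follows from two Stieltjes representations in the variable $n^2$,
which also give bounds for all derivatives and an inversion method with a guaranteed
error bound. Among the $F$ distributions with an integer number $m$ of degrees of
freedom in the numerator, all quantiles are completely monotonic in $n$ exactly when
$m=1$ or $m=2$. We have not decided the case $1<m<2$. The proof in \S\ref{sec:complex}
uses the symmetry $a\mapsto\frac12-a$ of a right triangle, which is special to $m=1$.

\end{document}
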